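# Most powerful pooling designs for testing a prevalence under misclassification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-sided hypothesis about a prevalence is commonly tested by inspecting disjoint pools and computing a randomized binomial $p$-value. This is optimal for the given pools, but pools could also overlap, be retested, or be chosen from earlier results. We determine when such designs can increase the power at a fixed number of error-prone inspections. If the assay has perfect sensitivity, they cannot, however poor its specificity. Up to rounding of the pool size, the randomized binomial $p$-value is then asymptotically most powerful against local alternatives, among all designs and all valid $p$-values. The proof rests on a sharp finite-sample information inequality, which holds although information is not subadditive over error-prone inspections. For every imperfect sensitivity the conclusion fails at all small prevalences, because reusing negative pools gives strictly more power. At prevalence 0.1 and error rates of 5%, an explicit design is 12% more efficient than disjoint pooling and attains 95% of an upper bound for all designs.

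**Key words:** Adaptive designs; composite null hypotheses; group testing; power envelope; randomized tests.

## 1 INTRODUCTION

In group testing, specimens are pooled and each pool is inspected for the presence of a trait. Ochieng et al. (2022) apply randomized $p$-values to the hypothesis that the prevalence of the trait does not exceed a threshold. For a fixed number of inspections with misclassification, they compare numerically the power obtained from disjoint pools of different sizes.

Randomization removes the loss of power that is due to discreteness. It leaves open whether power has already been lost by using disjoint pools. In this work, we optimize over the design and the $p$-value together.

### 1.1 Related work

The choice of the pool size goes back at least to Thompson (1962). Sobel and Elashoff (1975) and Chen and Swallow (1990) examined particular retesting schemes for estimation and found little gain per inspection. Under misclassification, Tu et al. (1995) optimized a common pool size, and Huang et al. (2017) derived optimal mixtures of pool sizes. Both optimizations assume independent pools. Retesting negative pools in order to classify individuals more accurately was studied by Litvak et al. (1994).

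Arbitrary adaptive designs have been analysed for estimating the number of positives from error-free inspections; see Bshouty et al. (2018). Those results do not give the sharp dependence on the accuracy. Pettie and Wang (2021) proved a sharp information bound for a related counting problem, within a class of designs whose likelihood factorizes. We know of no published power envelope over all pooling designs.

Our proofs use three known tools: the innovations of a point process and their variance formula (Baddeley et al., 2008), the Stein equation for the Poisson law (Chen, 1975), and Gaussian integration by parts as in Stein's method.

### 1.2 Main contributions

We prove a dichotomy. The asymptotic power envelope of disjoint pooling bounds the power of all designs, at all thresholds, if and only if the sensitivity equals one.

For perfect sensitivity and arbitrary specificity, Theorem 1 bounds the Fisher information of every adaptive design in finite samples. Such a bound does not determine the power, since the score of a general design need not be asymptotically normal. Theorem 2 gives the sharp power envelope without any regularity assumption on the designs. For imperfect sensitivity, Theorem 3 constructs a better design and bounds the possible gain.

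### 1.3 Overview of the rest of the material

Section 2 fixes the model. Sections 3 and 4 treat information and power under perfect sensitivity. Section 5 deals with false negatives, and Section 6 contains a discussion.

## 2 GENERAL PRELIMINARIES

An unlimited supply of individuals is available, each independently positive with probability $\theta$. For a given $\theta^*\in(0,1)$, we test
$$H:\theta\le\theta^*\quad\text{versus}\quad K:\theta>\theta^*.$$
A pool is a finite set of individuals. A pool with a positive member is reported positive with probability $S_e$. Any other pool is reported negative with probability $S_p$. Errors are conditionally independent, and $\gamma=S_e+S_p-1>0$.

A *design with budget $g$* makes $G\le g$ inspections. Each pool, and the decision to stop, may depend on all earlier results and on an independent random seed. The *history* $y$ records the seed, the pools and the results. The terms positive pool and negative pool always refer to the reported result.

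Put $\nu=-\log(1-\theta^*)$ and write $\theta=1-e^{-t\nu}$, so that $H$ becomes $t\le1$. Fisher information refers to $t$ at $t=1$. Unmarked probabilities and expectations are taken at $t=1$. One inspection of $s$ unused individuals has information $J(s\nu)$, where
$$J(\lambda)=\frac{\gamma^2\lambda^2e^{-2\lambda}}{\pi(1-\pi)},\qquad \pi=S_e-\gamma e^{-\lambda}.$$
Since $J$ vanishes at $0$ and at $\infty$, it has a maximizer $\ell>0$. Let
$$J^*=J^*(S_e,S_p)=J(\ell),\qquad q=e^{-\ell},\qquad p=1-q.$$

Let $R$ be the number of positive results among $g$ disjoint pools of size $s$. The UMP randomized $p$-value, which is the first stage in Ochieng et al. (2022), is
$$P_T^{rand}=\mathbb P(R>r)+U\,\mathbb P(R=r),$$
where $r$ is the observed value and $U$ is an independent uniform variable. For $h>0$ and $t_g=1+h/\sqrt g$, the central limit theorem gives
$$\mathbb P_{t_g}(P_T^{rand}\le\alpha)\to\Phi\big(\Phi^{-1}(\alpha)+h\sqrt{J(s\nu)}\big).\tag{1}$$

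We represent individuals by disjoint intervals of length $\nu$. Let $\omega$ be a Poisson process of intensity $t$, and call an individual positive if its interval contains a point. We write $\omega(A)$ for the number of points in $A$, and call $A$ *empty* if $\omega(A)=0$. Adding or deleting a point is denoted by $\omega\pm x$, and $D_x\psi(\omega)=\psi(\omega+x)-\psi(\omega)$.

The Mecke equation (Last and Penrose, 2017, Chapter 4) states that
$$\mathbb E\sum_{x\in\omega}f(x,\omega-x)=\int\mathbb Ef(x,\omega)\,dx$$
for nonnegative or integrable $f$. The analogous identity holds for sums over ordered pairs of distinct points. All sums over pairs below are over ordered pairs.

## 3 INFORMATION UNDER PERFECT SENSITIVITY

### 3.1 Introduction

In Sections 3 and 4 we assume $S_e=1$. Write $\sigma=S_p\in(0,1]$ and $\tau=\sqrt{1-\sigma}$, with the convention $0^0=1$. Then $J(\lambda)=\sigma\lambda^2/(e^\lambda-\sigma)$.

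The information of a design cannot be bounded by summing the information of its pools. Two inspections of the same pool are equivalent to one inspection with specificity $1-\tau^4$. If $\sigma<1$ and $\lambda\to0$, they therefore carry $1+\tau^{-2}>2$ times the information of one.

Instead, we construct a variable whose conditional mean given the history is the score. We then divide its second moment among the inspections, so that each is charged at most $J^*$ on average.

The following constants are needed. The equation $J'(\ell)=0$ reads $\ell=2(1-\sigma q)$. Hence $2p\le\ell<2$, which implies $\ell>1.59$ and $p<0.865$. Define
$$u_N=(2-\ell)\int_0^1w^Ne^{\ell(1-w)}\,dw,\qquad \eta=u_0=\frac{2\sigma p}{\ell}\le\sigma.$$
Both $u_N$ and $u_N-u_{N+1}$ are positive and decreasing. Integration by parts and substitution give
$$Nu_{N-1}-\ell u_N=2-\ell\quad(N\ge1),\qquad J^*=\frac{\eta\,\ell^2q}{p}.\tag{2}$$

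Set $a_0=2\tau/\ell$, so that $\tau a_0=1-\eta$, and set $a_N=1-u_N$ for $N\ge1$. This sequence is nondecreasing. Indeed, $u_1=\eta(1/\ell-q/p)\le\sigma(1-2q)/\ell$, so
$$1-a_0^2\ge4\sigma(1-2q)/\ell^2\ge2u_1,$$
and hence $a_0\le a_1$. Finally, put $k=\sigma\tau/\ell$, $b_N=(u_N-u_{N+1})^2$ for $N\ge1$, and
$$b_0=(u_0-u_1)^2+\sigma a_0^2=(a_1-a_0)^2+2a_0a_1(1-\tau).\tag{3}$$

### 3.2 A representation of the score

Negative results are correct, so we may delete the members of a negative pool from all later pools. Let $A_1,\dots,A_G$ be the pools after these deletions. Conditionally on the seed, the design involves finitely many individuals. Let $\Lambda$ be their total length, and restrict $\omega$ to them.

Fix a history $y$, and let $O$ be the complement of its negative pools. Given $y$, the process $\omega$ lives on $O$. Its density relative to the Poisson law is proportional to the increasing function
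$$W(\omega)=\tau^{2\,\#\{\text{positive pools that are empty in }\omega\}}.$$

For $x,z\in O$, let $n_x$ be the number of empty positive pools containing $x$, and let $n_{xz}$ be the number containing both $x$ and $z$. With $\min\emptyset=1$, define
$$\rho_x=\min\{a_{\omega(A_j)}:x\in A_j\},\qquad v_x=\tau^{n_x}\rho_x,\qquad m_x=\tau^{-n_x}\rho_x,$$
$$\kappa_{xz}=\tau^{n_x+n_z-2n_{xz}}\rho_x\rho_z,\qquad Q_{xz}=D_zv_x\,D_xv_z+\kappa_{xz}-v_xv_z.$$
If $W(\omega)=0$, we put $m_x=0$. The operators $D_x$ always act with $y$ held fixed. For an individual $i\subset O$, let
$$\delta_i=\sum_{x\in\omega\cap i}v_x(\omega-x)-\int_im_x(\omega)\,dx,\qquad \delta=\sum_{i\subset O}\delta_i.$$

**Lemma 1.** *Let $i,i'\subset O$ be individuals, possibly equal. Let $\mathbb E^\circ$ denote expectation given $y$ and given $\omega$ outside $i\cup i'$. For every $\psi$ of polynomial growth,*
$$\mathbb E^\circ[\delta_i\psi]=\mathbb E^\circ\int_im_xD_x\psi\,dx.\tag{4}$$
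*Moreover,*
$$\mathbb E^\circ[\delta_i\delta_{i'}]=\mathbb E^\circ\Big[\mathbf 1\{i=i'\}\sum_{x\in\omega\cap i}v_x(\omega-x)^2+\sum_{\substack{x\in\omega\cap i,\ z\in\omega\cap i'\\x\ne z}}Q_{xz}(\omega-x-z)\Big].\tag{5}$$

*Proof.* The definitions give
$$W(\omega)m_x=W(\omega+x)v_x,\qquad W(\omega)m_xm_z=W(\omega+x+z)\kappa_{xz}.$$
These identities also hold for $\tau=0$, because then $a_0=0$. The first identity and the Mecke equation yield (4).

For (5), expand $\delta_i\delta_{i'}$ and convert each integral into a sum in the same way. The diagonal of the double sum gives the first term. For $x\ne z$ and $\omega'=\omega-x-z$, the four products contribute
$$v_x(\omega'+z)v_z(\omega'+x)-v_x(\omega')v_z(\omega'+x)-v_x(\omega'+z)v_z(\omega')+\kappa_{xz}(\omega'),$$
which equals $Q_{xz}(\omega')$. ∎

The score of $\omega$ is $S=|\omega|-\Lambda$. By (4) with $\psi=1$, the score of the history is $\mathbb E[S\mid y]=\mathbb E[S-\delta\mid y]$. We also have $\mathbb ES^2=\mathbb E|\omega|$, and (4) gives $\mathbb E[S\delta]=\mathbb E\sum_xv_x(\omega-x)$. Together with (5), this shows that the information $I$ of the design satisfies
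$$I\le\mathbb E(S-\delta)^2=\mathbb E\,\mathcal E,\tag{6}$$
where
$$\mathcal E=\sum_{x\in\omega\cap O}\{1-v_x(\omega-x)\}^2+\sum_{x\ne z\in\omega\cap O}Q_{xz}(\omega-x-z).$$

### 3.3 The charge of an inspection

Consider the pool $A_j$, and let $N=\omega(A_j)$. For a point $x$ or a pair $(x,z)$ of points of $\omega$ in $A_j$, let $n$ be the number of nonempty *earlier* pools that become empty when this point or pair is deleted. Assign charges as in Table 1. Let $\xi_j$ be the total charge of all points and pairs in $A_j$.

**Table 1.** Charges in a pool containing $N$ points.

| Object | Case | Charge |
|---|---|---|
| Point | $N=1$ | $\eta^2\tau^{2n}+k(1-\tau^{2n})$ |
| Point | $N\ge2$ | $u_{N-1}^2\mathbf 1\{n=0\}$ |
| Pair | $N=2$ | $b_0\tau^n$ |
| Pair | $N\ge3$ | $b_{N-2}\mathbf 1\{n=0\}$ |

**Lemma 2.** *For every history and configuration, $\mathcal E\le\sum_{j\le G}\xi_j$.*

*Proof.* All charges are nonnegative, so we may treat each point and each pair separately.

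1.) Let $x$ be the only point of exactly $n^*$ pools. If $n^*=0$, its term in $\mathcal E$ is zero or equals its charge in a pool containing it with the smallest count.

If $n^*\ge1$, its term is
$$(1-a_0\tau^{n^*})^2=\eta^2+\sum_{n=1}^{n^*-1}\Big[\{\eta^2-(1-a_0)^2\}\tau^{2n}+2a_0(1-\tau)(\tau^n-\tau^{2n})\Big].$$
For $n\ge1$ we have $\tau^n-\tau^{2n}\le(1-\tau^{2n})\tau/(1+\tau)$. Also,
$$\frac{2a_0(1-\tau)\tau}{1+\tau}=\frac{4\sigma\tau^2}{\ell(1+\tau)^2}\le k.$$
The term is therefore covered by the charges of $x$ in these $n^*$ pools.

2.) For a pair $(x,z)$, evaluate all quantities at $\omega'=\omega-x-z$. Suppose first that $n_{xz}=0$, so that $Q_{xz}=D_zv_xD_xv_z$. If $n_x\ge1$, adding $z$ leaves the empty pools containing $x$ empty, and $D_zv_x=0$. The case $n_z\ge1$ is symmetric.

If $n_x=n_z=0$ and $Q_{xz}\ne0$, then $z$ lies in every pool of smallest count containing $x$, and conversely. Thus one pool attains both minima. Its count $N$ in $\omega$ is at least three, and both differences lie in $[0,u_{N-2}-u_{N-1}]$. Hence $Q_{xz}\le b_{N-2}$, which is the charge of the pair in that pool.

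3.) Suppose that $n_{xz}\ge1$, and put $n'=n_x+n_z-2n_{xz}$. Both $e=\rho_x(\omega'+z)$ and $e'=\rho_z(\omega'+x)$ belong to $\{a_0,a_1\}$. Substitution and (3) give
$$Q_{xz}=\tau^{n'}\big\{(e-a_0)(e'-a_0)+a_0(e+e')(1-\tau^{n_{xz}})\big\}\le b_0\sum_{l=0}^{n_{xz}-1}\tau^{n'+l}.$$
Exactly $n_{xz}$ pools have $x$ and $z$ as their only two points. In the $(l+1)$-th of them, $n\le n'+l$. Their charges therefore cover $Q_{xz}$. ∎

For a pool of length $\lambda$, put $r_N=r_N(\lambda)=\lambda u_N^2+\lambda^2b_N$. This sequence decreases in $N$.

**Lemma 3.** *For every $\lambda>0$, $F(\lambda):=e^{-\lambda}\sum_{N\ge0}r_N\lambda^N/N!\le J^*$.*

*Proof.* For a design consisting of one pool of length $\lambda$ with $N$ points, $\mathcal E$ equals
$$f_N=Nu_{N-1}^2+N(N-1)b_{N-2}.$$
Hence $F(\lambda)=\mathbb Ef_N\ge J(\lambda)$ by (6), which holds for intervals of any length.

At $\lambda=\ell$, equation (2) and $a_0=2\tau/\ell$ show that $S-\delta$ equals $2-\ell$ after a positive result and $-\ell$ after a negative one. It is then the score itself. Thus $F(\ell)=J^*$ and $F'(\ell)=J'(\ell)=0$.

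The numbers $Nu_{N-1}$ and $N(N-1)(u_{N-2}-u_{N-1})$ are the means of the decreasing function $(2-\ell)e^{\ell(1-w)}$ under the Beta$(N,1)$ and Beta$(N-1,2)$ laws. They therefore decrease in $N$. It follows that $f_2>f_3>\cdots$, while $f_1>f_0=0$.

The coefficients of
$$e^\lambda F'(\lambda)=\sum_{N\ge0}(f_{N+1}-f_N)\lambda^N/N!$$
thus change sign once, from positive to negative. After division by a suitable power of $\lambda$, this series is strictly decreasing. So $\ell$ is the global maximizer of $F$. ∎

The next lemma is the main step. Reuse can raise the charge of a pool with one or two points. It also makes larger counts more likely, and the second effect outweighs the first.

**Lemma 4.** *Given the history before inspection $j$ and given $\omega$ outside $A_j$, the conditional mean of $\xi_j$ is at most $J^*$.*

*Proof.* 1.) Let $\lambda>0$ be the length of $A_j$. The conditional density of the points in $A_j$ is proportional to the function $W$ of the earlier history. Let $W_N$ be its average over $N$ independent uniform points in $A_j$. Then $W_0\le W_1\le\cdots$, and the normalizing constant is $\Xi=\sum_NW_N\lambda^N/N!$.

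Deleting a point or pair multiplies $W$ by $\tau^{2n}$. Table 1, with Jensen's inequality for the pairs at $N=2$, therefore bounds $\Xi$ times the conditional mean by
$$\lambda\eta^2W_0+\lambda k(W_1-W_0)+\lambda^2b_0\sqrt{W_0W_2}+\sum_{N\ge1}\frac{\lambda^N}{N!}W_Nr_N.\tag{7}$$

Let $T_l=\sum_{N\ge l}(J^*-r_N)\lambda^N/N!$. Lemma 3 gives $T_0\ge0$. Since $r_N$ decreases, $T_l\ge0$ for every $l$. Put
$$C=(1+\lambda)J^*-\lambda\eta^2-\lambda r_1=T_0-T_2+\lambda^2b_0.$$
Sum by parts and drop the nonnegative terms $(W_l-W_{l-1})T_l$ with $l\ge3$. This shows that $J^*\Xi$ exceeds (7) by at least
$$\Delta=CW_0+T_2W_2-\lambda^2b_0\sqrt{W_0W_2}+\lambda(J^*-r_1-k)(W_1-W_0).$$
It remains to prove $\Delta\ge0$.

2.) The function
$$B(\lambda)=\frac{\lambda b_0}{2}-\frac C\lambda=\frac{\lambda b_0}{2}+\eta^2+r_1(\lambda)-J^*-\frac{J^*}{\lambda}$$
increases strictly from $-\infty$ to $\infty$. Let $\lambda_1$ be its zero. We claim that
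$$\lambda_1<1.85,\qquad k+r_1(\lambda_1)\le J^*.\tag{8}$$

First, $b_0\ge\sigma a_0^2=\eta(1-\eta)/p$, so $0.925\,b_0+\eta^2\ge\eta$. By (2) and $\max_{w>0}w^2/(e^w-1)=0.6476\ldots$, we have $J^*<0.648\,\eta$. Since $0.648(1+1/1.85)<1$, it follows that $B(1.85)>0$.

Next, consider the density proportional to $e^{-\ell w}$ on $[0,1]$. Its mean is $u_1/\eta=1/\ell-1/(e^\ell-1)$. This decreases in $\ell$ and is below $3/8$ at $\ell=1.59$. The mean of $w(1-w)$ is $(u_1-u_2)/\eta$. It is at most $1/6$, because the symmetrized density increases with $|w-1/2|$. Using $\eta\le1-\tau^2$ and $p<0.865$, we obtain
$$r_1(1.85)\le0.356\,\eta^2\le0.31(1-\tau^2)\,\eta/p.$$
Since $k=\eta\tau/(2p)$,
$$k+r_1(\lambda_1)\le\frac\eta p\Big\{\frac\tau2+0.31(1-\tau^2)\Big\}\le0.512\,\frac\eta p.$$
Finally, $\ell^2e^{-\ell}>0.515$ on $[1.59,2]$. Equation (2) now proves (8).

3.) Let $\lambda\le\lambda_1$. The last term of $\Delta$ is nonnegative by (8). At $\lambda_1$ we have $C=\lambda_1^2b_0/2$, and $T_0\ge0$ gives $T_2\ge\lambda_1^2b_0/2$.

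The function $C/\lambda$ is decreasing. So is $T_2/\lambda^3$ on $(0,2]$. To see this, note that $(e^\lambda-1-\lambda)/\lambda^3$ is convex with derivative $(7-e^2)/16<0$ at $2$, while $\sum_{N\ge2}r_N\lambda^{N-3}/N!$ is increasing.

Consequently $4CT_2\ge\lambda^4b_0^2$ on $(0,\lambda_1]$, with both factors positive. The arithmetic–geometric mean inequality gives $\Delta\ge0$.

4.) Let $\lambda\ge\lambda_1$. Then $T_2-\lambda^2b_0/2=T_0+\lambda B\ge\lambda B\ge0$. Using $\sqrt{W_0W_2}\le(W_0+W_2)/2$ and $W_2\ge W_1$, we get
$$\Delta\ge T_0W_0+\lambda(W_1-W_0)(B-r_1+J^*-k).$$
The function $B-r_1$ is increasing. The last factor is therefore at least $J^*-k-r_1(\lambda_1)$, which is nonnegative by (8). ∎

**Theorem 1 (Information inequality).** *Let $S_e=1$ and $S_p\in(0,1]$. For every $\theta^*$, every budget and every design,*
$$I\le J^*\,\mathbb E[G].$$

*Proof.* The event $\{G\ge j\}$ is determined before inspection $j$. Combine (6) with Lemmas 2 and 4, and average over the seed. ∎

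## 4 POWER UNDER PERFECT SENSITIVITY

**Theorem 2 (Power envelope over all designs).** *Let $S_e=1$, $S_p\in(0,1]$, $\theta^*\in(0,1)$, $\alpha\in(0,1)$ and $h>0$. For each $g$, let $P_g$ be a possibly randomized $p$-value from an arbitrary design with budget $g$. If $\limsup_g\mathbb P(P_g\le\alpha)\le\alpha$, then*
$$\limsup_{g\to\infty}\mathbb P_{t_g}(P_g\le\alpha)\le\Phi\big(\Phi^{-1}(\alpha)+h\sqrt{J^*}\big).\tag{9}$$

By (1), the $p$-value $P_T^{rand}$ attains (9) for all $\alpha$ and $h$ if $\ell/\nu$ is an integer. Otherwise, rounding the pool size replaces $J^*$ by $J^*\{1-O(\theta^{*2})\}$, because $J'(\ell)=0$. For $\theta^*=0.1$ and $S_p=0.95$, the two values are $0.6076$ and $0.6073$.

*Proof.* Fix $\varepsilon>0$, and let $\varphi=\mathbf 1\{P_g\le\alpha\}$.

1.) *Reduction to bounded overlap.* We emulate the design by one that may also *look up* an individual, that is, observe $\omega$ on its interval. Fix integers $L$ and $d$, and apply the following rules.

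- Delete from each requested pool all individuals known to be negative. If it contains an individual that a look-up showed to be positive, report a positive result without an inspection.
- If at most $L$ individuals remain, inspect them. Otherwise inspect the first $L$, and report a positive result if one is obtained. After a negative result, look up the other members in turn until a positive one is found or none remain, and report accordingly.
- Look up every individual that has been in $d$ inspected pools.

Given $\omega$, the reported results have the original law.

The third rule causes at most $gL/d$ look-ups. Since $W$ is increasing, one application of the second rule causes more than $l$ look-ups with conditional probability at most $(1-\theta)^{L+l}$. The count in a looked-up interval is conditionally dominated by a zero-truncated Poisson variable.

Choose $L$ and then $d$ large. By the weak law for martingale differences, the numbers of look-ups and of points seen in them are then below $\min(\varepsilon,1)g$ with probability tending to one. This holds both at $t=1$ and at $t=t_g$. We may therefore abort after $g$ look-ups without changing the limiting level or power.

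Relabel individuals in order of first use. Only the first $(L+1)g$ are then needed, so we take $\Lambda=Vg$ with $V=(L+1)\nu$. We may assume $V>J^*+\varepsilon$.

Include the look-ups in $y$, and remove the looked-up individuals from $O$. Their points remain in $\omega$ as fixed points. Lemmas 1, 2 and 4 hold with the same proofs.

2.) *Concentration.* Each individual now shares a pool with at most $Ld$ others, and $m_x$ is bounded. Given $y$, the counts of the individuals in $O$ have uniformly bounded moments of every order. Define
$$\Gamma_1=\int_Om_x\,dx,\qquad\Gamma_2=\int_Om_xD_x\delta\,dx.$$

The variable $\delta_i$ is centred given $y$ and $\omega$ outside $i$. It depends on $\omega$ only in $i$ and in the pools containing $i$. Given $y$, it is thus uncorrelated with all but boundedly many $\delta_{i'}$. Hence $\mathbb E\delta^2=O(g)$, and
$$\Gamma_1=\sum_{x\in\omega\cap O}v_x(\omega-x)+O_P(\sqrt g).$$

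Similarly, consider the difference between $\int_im_xD_x\delta_{i'}\,dx$ and the bracket in (5). It vanishes unless $i$ and $i'$ coincide or share a pool. It depends on $\omega$ only in $i\cup i'$ and in the pools meeting this set. By Lemma 1, it is centred under $\mathbb E^\circ$. The sum of these differences is therefore also $O_P(\sqrt g)$. Since $\Lambda=|\omega|+O_P(\sqrt g)$, we obtain
$$\Lambda-2\Gamma_1+\Gamma_2=\mathcal E+\#\{\text{points seen in look-ups}\}+O_P(\sqrt g).$$

The charges $\xi_j$ are bounded by $\max(k,f_1,f_2)$. Centre each at the conditional mean in Lemma 4. The centred charge of inspection $j$ depends only on the earlier history and on $\omega$ in $U_j$, the union of $A_j$ and the earlier pools meeting it.

For $j'>j$, the event $A_{j'}\cap U_j=\emptyset$ is determined before inspection $j'$. On this event, the product of the two centred charges has conditional mean zero. For each $j$, at most $(Ld)^2$ pools meet $U_j$. The sum of the centred charges is therefore $O_P(\sqrt g)$. Lemmas 2 and 4 now give
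$$(2\Gamma_1-\Gamma_2)/g\ge V-J^*-\varepsilon-o_P(1).\tag{10}$$

3.) *A Gaussian component of the full score.* Take a subsequence realizing the upper limit in (9). By tightness, we may assume along it that
$$\big(\varphi,\ S/\sqrt g,\ \delta/\sqrt g,\ \Gamma_1/g,\ \Gamma_2/g\big)\ \Rightarrow\ (\bar\varphi,\bar S,\bar\delta,\bar\Gamma_1,\bar\Gamma_2).$$
Here $\bar S\sim N(0,V)$, $\mathbb E\bar\varphi\le\alpha$ and $\mathbb E\bar\delta^2<\infty$.

Apply (4), summed over $i$, to a smooth compactly supported function $\psi$ of this vector. With $y$ fixed, adding a point leaves $\varphi$ unchanged and increases $S$ by one. By bounded overlap, it changes $\delta$, $\Gamma_1$ and $\Gamma_2$ by amounts with bounded moments. We divide (4) by $\sqrt g$ and use Taylor's formula, whose total remainder is $O(g^{-1/2})$. In the limit,
$$\mathbb E[\bar\delta\,\psi]=\mathbb E[\bar\Gamma_1\,\partial_S\psi+\bar\Gamma_2\,\partial_\delta\psi].$$

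By truncation, this extends to $e^{\mathrm i(w\bar S+w'\bar\delta)}$ times a test function of $(\bar\varphi,\bar\Gamma_1,\bar\Gamma_2)$. Let $\chi(w,w')$ be the conditional characteristic function of $(\bar S,\bar\delta)$ given these three variables. Then
$$\partial_{w'}\chi=-(w\bar\Gamma_1+w'\bar\Gamma_2)\chi.$$
Integrating from $w'=-w$ to $w'=0$ gives
$$\chi(w,0)=\chi(w,-w)\exp\{-w^2(2\bar\Gamma_1-\bar\Gamma_2)/2\}.$$

By (10), the conditional law of $\bar S$ is thus a convolution with a centred normal law of variance at least $V-J^*-\varepsilon$. Consequently, $(\bar\varphi,\bar S)$ has the law of $(\bar\varphi,Z+Z')$, where $Z'\sim N(0,V-J^*-\varepsilon)$ is independent of $(\bar\varphi,Z)$. Since $\bar S\sim N(0,V)$, division of characteristic functions gives $Z\sim N(0,J^*+\varepsilon)$.

4.) *Conclusion.* The log-likelihood ratio of $(\omega,y)$ for $t_g$ against $1$ is $hS/\sqrt g-h^2V/2+o_P(1)$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the power converges along the subsequence to
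$$\mathbb E\big[\bar\varphi\,e^{h\bar S-h^2V/2}\big]=\mathbb E\big[\bar\varphi\,e^{hZ-h^2(J^*+\varepsilon)/2}\big].$$
The Neyman–Pearson lemma bounds this by $\Phi(\Phi^{-1}(\alpha)+h\sqrt{J^*+\varepsilon})$. Let $\varepsilon\downarrow0$. ∎

## 5 POWER UNDER IMPERFECT SENSITIVITY

If $S_e<1$, a negative pool may still contain a positive individual. The probability of this responds more strongly to the prevalence than it does in an unused pool carrying the same risk.

**Theorem 3 (Reusing negative pools).** *Let $S_e<1$ and $\gamma>0$.*

*(i) There are $J'>J^*(S_e,S_p)$ and $\theta_0>0$ with the following property. For every $\theta^*<\theta_0$ and $\alpha\in(0,1)$, there are designs with budget $g$ and level $\alpha$ tests of $H$ whose limiting power at $t_g$ is at least $\Phi(\Phi^{-1}(\alpha)+h\sqrt{J'})$, for all $h>0$.*

*(ii) Theorems 1 and 2 remain true with $J^*$ replaced by $\bar J=S_e\,J^*(1,\gamma/S_e)$.*

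*Proof.* 1.) First allow pools of arbitrary length, and inspect an unused pool of length $\ell$. After a positive result, inspect another such pool.

After a negative result, the pool is empty with probability $q_1=S_pq/(1-\pi)\in(q,1)$, where $\pi=S_e-\gamma q$. Add unused individuals of total length $\log(q_1/q)$, and inspect the enlarged pool. At $t=1$, it is empty with conditional probability $q$.

Conditioning on a result shifts the log-odds of being empty by a constant that does not depend on $t$. Hence the logarithmic derivative in $t$ of the last conditional probability is $-\ell'$, where
$$\ell'=\ell+\log q_1+\ell\,\frac{1-q_1}{1-q}.$$
Since $-\log(w)/(1-w)$ is strictly decreasing, $\ell'>\ell$. The second inspection then has conditional information $J^*(\ell'/\ell)^2$. Per inspection, the pair has information
$$J^*\Big[1+\frac{1-\pi}{2}\Big\{\Big(\frac{\ell'}{\ell}\Big)^2-1\Big\}\Big]>J^*.$$
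Rounding the lengths to multiples of $\nu$ changes this by $o(1)$ as $\theta^*\to0$. This determines $J'$ and $\theta_0$.

Repeat the pair independently $\lfloor g/2\rfloor$ times, and reject for large values of the summed score. Every conditional probability of a positive result increases with $t$. The score of a pair is therefore a bounded variable with negative mean for all $t<1$.

By the Berry–Esseen bound near $t=1$ and Chebyshev's inequality away from it, the standardized critical value that gives level $\alpha$ on all of $H$ tends to $\Phi^{-1}(1-\alpha)$. The central limit theorem at $t_g$ proves (i).

2.) An inspection can be generated as follows. With probability $1-S_e$, report a negative result without using the pool. Otherwise use an assay with sensitivity one and specificity $\gamma/S_e$.

Treat these coin tosses as part of the seed. The second assay is then used $S_e\mathbb E[G]$ times on average, and at most $S_eg+g^{2/3}$ times with probability tending to one. The original history is a function of the new one. Theorems 1 and 2 applied to the new design give (ii). ∎

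**Example 1 (Arrays of negative pools).** Take $\theta^*=0.1$ and $S_e=S_p=0.95$, as in the group testing example of Ochieng et al. (2022). Inspect disjoint pools of size 15. Each has information $0.4766$ and is negative with probability $1-\pi=0.2353$. Arrange every 40 negative pools as the rows of an array, and inspect its 15 columns.

In a negative row, $l$ specified members are all truly negative with probability
$$w_l=1-\{1-(1-\theta)^l\}(1-S_e)/(1-\pi).$$
Rows are independent, so a column is reported negative with probability $\beta=1-S_e+\gamma w_1^{40}$. The number of negative columns has mean $15\beta$, whose derivative in $t$ is $-10.888$. Its variance is
$$15\beta(1-\beta)+210\,\gamma^2(w_2^{40}-w_1^{80})=5.885.$$

Combine the first-stage score linearly with these centred counts. By the central limit theorem, the resulting test has limiting power of the form (1), with $J(s\nu)$ replaced by
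$$\frac{0.4766+(0.2353/40)\,(10.888^2/5.885)}{1+15\,(0.2353/40)}\approx0.547.$$
Table 2 compares this value with the two bounds.

**Table 2.** Efficiency per inspection for $\theta^*=0.1$ and $S_e=S_p=0.95$.

| Disjoint pools ($J^*$) | Array design | Bound for all designs ($\bar J$) |
|---|---|---|
| 0.489 | 0.547 | 0.575 |

## 6 DISCUSSION

The two kinds of misclassification have different consequences for design. With false positives alone, overlap, confirmation of positive pools and adaptation cannot raise the local asymptotic power above the envelope of disjoint pooling. Any positive rate of false negatives changes this at small prevalences.

Theorem 2 bounds the whole distribution function of every valid $p$-value under local alternatives. It therefore covers the single- and two-stage randomized $p$-values of Ochieng et al. (2022) on any design on which they are valid. It also bounds from below the contribution of such alternatives to the Schweder–Spjøtvoll estimator of the number of true null hypotheses.

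The results assume known error rates that do not depend on the pool size, and an unlimited supply of individuals. The power statements are asymptotic and local, and the envelope is attained only up to rounding of the pool size. For $S_e<1$ we have bounded the optimal efficiency from both sides, but its exact value remains open.

## REFERENCES

Baddeley, A., Møller, J. and Pakes, A. G. (2008). Properties of residuals for spatial point processes. *Annals of the Institute of Statistical Mathematics* 60, 627–649.

Bshouty, N. H., Bshouty-Hurani, V. E., Haddad, G., Hashem, T., Khoury, F. and Sharafy, O. (2018). Adaptive group testing algorithms to estimate the number of defectives. *Algorithmic Learning Theory*. arXiv:1712.00615.

Chen, C. L. and Swallow, W. H. (1990). Using group testing to estimate a proportion, and to test the binomial model. *Biometrics* 46, 1035–1046.

Chen, L. H. Y. (1975). Poisson approximation for dependent trials. *Annals of Probability* 3, 534–545.

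Huang, S.-H., Huang, M.-N. L., Shedden, K. and Wong, W. K. (2017). Optimal group testing designs for estimating prevalence with uncertain testing errors. *Journal of the Royal Statistical Society B* 79, 1547–1563.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Litvak, E., Tu, X. M. and Pagano, M. (1994). Screening for the presence of a disease by pooling sera samples. *Journal of the American Statistical Association* 89, 424–434.

Ochieng, D., Hoang, A.-T. and Dickhaus, T. (2022). Multiple testing of composite null hypotheses for discrete data using randomized $p$-values. arXiv:2208.06342.

Pettie, S. and Wang, D. (2021). Information theoretic limits of cardinality estimation: Fisher meets Shannon. *Proceedings of STOC 2021*. arXiv:2007.08051.

Sobel, M. and Elashoff, R. M. (1975). Group testing with a new goal, estimation. *Biometrika* 62, 181–193.

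Thompson, K. H. (1962). Estimation of the proportion of vectors in a natural population of insects. *Biometrics* 18, 568–578.

Tu, X. M., Litvak, E. and Pagano, M. (1995). On the informativeness and accuracy of pooled testing in estimating prevalence of a rare disease: application to HIV screening. *Biometrika* 82, 287–297.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
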